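\documentclass[12pt,a4paper]{amsart}
\usepackage{amssymb}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}

\title[Sharp growth conditions for Unbounded Backtracking GD]{Sharp growth conditions for the learning rates in Unbounded Backtracking Gradient Descent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\begin{abstract}
Truong's Unbounded Backtracking Gradient Descent (GD) accepts Armijo learning rates as large as $h(\|\nabla f(x_n)\|)$, where $th(t)\to 0$ as $t\to 0$. This is enough for bounded orbits to converge when $f$ has countably many critical points. With bounded learning rates, convergence also holds for quasiconvex functions, whose minimisers may form a continuum. We ask how fast $h$ may grow before this second guarantee is lost.

In every dimension $k\geq 2$, the method converges for all quasiconvex $C^1$ functions having a minimiser if and only if $\int_0^1h(t)^2dt<\infty$. For convex functions, it stays near a minimiser uniformly in the dimension, and converges weakly in Hilbert space, if and only if $\int_0^1th(t)^2dt<\infty$ or Armijo's constant $\alpha$ is at least $1/2$.

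We also determine how far the iterates can move away from a minimiser of a convex function on $\mathbb{R}^k$. For $\alpha\geq 1/2$ the distance never increases. For every $\alpha<1/2$ the worst factor by which it can increase is $\exp(\exp(\Theta(k)))$.
\end{abstract}
\maketitle

This note concerns the function $h$ which limits the learning rates in the Unbounded Backtracking GD of Truong \cite{truong}. We recall the method first, and then state the question.

Let $X$ be $\mathbb{R}^k$ or the real Hilbert space $\ell^2$, and let $f:X\to\mathbb{R}$ be $C^1$. Fix $0<\alpha,\beta<1$ and $\delta_0>0$, and put $\Gamma=\{\beta^i\delta_0:~i\in\mathbb{Z}\}$. A number $\delta>0$ satisfies Armijo's condition \cite{armijo} at $x$ if
\[
f(x-\delta\nabla f(x))-f(x)\leq-\alpha\delta\|\nabla f(x)\|^2 .
\]
The learning rate $\delta(x)$ of Backtracking GD is the largest such number in $\Gamma\cap(0,\delta_0]$.

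{\bf Unbounded Backtracking GD.} Let $h:(0,\infty)\to[\delta_0,\infty)$ be such that $\omega(t)=th(t)$ tends to $0$ as $t\to0$. To be able to state integral tests, we assume throughout that $\omega$ is continuous and strictly increasing. By an {\it orbit} we mean a sequence
\[
x_{n+1}=x_n-\delta_n\nabla f(x_n),\qquad \delta(x_n)\leq\delta_n\leq h(\|\nabla f(x_n)\|),
\]
where $\delta_n$ satisfies Armijo's condition at $x_n$. An orbit which reaches a critical point stays there. The {\it discrete construction} of \cite{truong} is the following choice of $\delta_n$. If $\delta_0$ fails Armijo's condition, take $\delta(x_n)$. Otherwise, go through $\delta_0,\delta_0/\beta,\delta_0/\beta^2,\ldots$ and stop just before the first number which fails Armijo's condition or exceeds $h(\|\nabla f(x_n)\|)$. Our positive results hold for all orbits, and all our counterexamples are produced by the discrete construction.

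It is shown in \cite{truong}, extending \cite{truong-nguyen}, that if $f:\mathbb{R}^k\to\mathbb{R}$ has at most countably many critical points, then every orbit converges or tends to infinity. The condition $th(t)\to0$ is called best possible there, because the steps of a convergent sequence tend to $0$.

Backtracking GD has a second classical convergence theorem, which allows any number of critical points. It is due to Burachik, Gra\~na Drummond, Iusem and Svaiter \cite{bgis} for convex functions, and to Kiwiel and Murty \cite{kiwiel-murty} for quasiconvex functions, that is, functions with convex sublevel sets. Both proofs need each step to decrease $f$ by a fixed multiple of $\|x_{n+1}-x_n\|^2$. Armijo's condition guarantees this only when the learning rates are bounded. So we ask: for which $h$ does this second theorem remain true?

We use the notation
\[
g_n=\|\nabla f(x_n)\|,\qquad u_n=-\nabla f(x_n)/g_n,\qquad s_n=\delta_ng_n .
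\]
Thus $x_{n+1}=x_n+s_nu_n$, and
\begin{equation}\label{Basic}
s_n\leq\omega(g_n),\qquad f(x_n)-f(x_{n+1})\geq\alpha s_ng_n .
\end{equation}
When proving convergence we may assume that $g_n>0$ for all $n$. If an orbit converges in norm, then its limit is a critical point, since near any other point both $\delta(x)$ and $\|\nabla f(x)\|$ are bounded away from $0$.

If $f$ is quasiconvex, then $f(y)\leq f(x_n)$ implies $\langle u_n,y-x_n\rangle\geq0$. Given $z$ with $f(z)\leq\inf_nf(x_n)$, we therefore have
\begin{equation}\label{Fejer}
\|x_{n+1}-z\|^2=\|x_n-z\|^2+s_n^2-2s_n\rho_n,\qquad \rho_n=\langle u_n,z-x_n\rangle\geq0 .
\end{equation}
Call step $n$ {\it outward} (for $z$) if $\rho_n<s_n/2$. By (\ref{Fejer}), if the sum of $s_n^2$ over the outward steps is finite, then $\|x_n-z\|$ has a finite limit. This is the quasi-Fej\'er argument of \cite{bgis,kiwiel-murty}, except that we do not ask for the sum over all steps to be finite.

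Our first result answers the question.

\begin{theorem}\label{TheoremQuasiconvex}
Let $k\geq2$, and let $\alpha,\beta,\delta_0$ be arbitrary.

1) Assume that $\int_0^1h(t)^2dt<\infty$, and let $f:\mathbb{R}^k\to\mathbb{R}$ be quasiconvex and $C^1$. Then every orbit either converges to a critical point or tends to infinity. If $f$ has a minimiser, then every orbit converges.

2) Assume that $\int_0^1h(t)^2dt=\infty$. Then there is a quasiconvex $C^1$ function on $\mathbb{R}^k$, with compact sublevel sets and with no critical points other than global minimisers, for which an orbit of the discrete construction is bounded and does not converge.
\end{theorem}

\begin{proof}
Let $\tau$ be the inverse function of $\omega$, and put $t_j=\tau(2^{-j})$. By Fubini's theorem,
\[
\int_0^1h(t)^2dt=\int_0^1\frac{\omega(t)^2}{t^2}\,dt=\int_0^{\omega(1)}2s\Big(\frac1{\tau(s)}-1\Big)ds .
\]
Since $\tau$ is increasing, this is finite if and only if $\sum_{j\geq1}4^{-j}/t_j<\infty$.

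1) Let $f(z)\leq\inf_nf(x_n)$. Choose $L$ and $j_0\geq1$ so that $f(y)-f(z)\leq L\|y-z\|$ when $\|y-z\|\leq2^{-j_0}$. If step $n$ is outward, then $y=z-s_nu_n$ satisfies $\langle u_n,y-x_n\rangle=\rho_n-s_n<0$, so $f(y)>f(x_n)$. Hence
\begin{equation}\label{Gap}
f(x_n)-f(z)\leq Ls_n\quad\text{for every outward step with }s_n\leq2^{-j_0}.
\end{equation}

By (\ref{Basic}), a step with $s_n>2^{-j}$ has $g_n>t_j$, and so decreases $f$ by at least $\alpha2^{-j}t_j$. In particular, only finitely many steps have $s_n>2^{-j_0}$. For $j>j_0$, consider the outward steps with $2^{-j}<s_n\leq2^{1-j}$. At the first of them, $f(x_n)-f(z)\leq2^{1-j}L$ by (\ref{Gap}). So there are at most $2L/(\alpha t_j)$ of them, and their contribution to $\sum s_n^2$ is at most $(8L/\alpha)4^{-j}/t_j$. This is summable in $j$. Therefore $\|x_n-z\|$ has a finite limit.

If the orbit does not tend to infinity, take for $z$ a cluster point. The limit is then $0$. If $f$ has a minimiser, taking it for $z$ shows that the orbit is bounded.

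2) The orbit will zigzag across a segment of minimisers, between the sides of thin wedges. Each step moves it a little towards the wider end of the wedge, and we change from time to time which end is wider. There are five steps.

i) {\it The levels.} Put $b_j=\min\{1,4^{-j}/t_j\}$, so that $\sum b_j=\infty$. Put $a_j=b_j/(b_1+\cdots+b_j)$. Then $a_j/b_j\to0$, and $\sum a_j=\infty$ by the Abel--Dini theorem. Let $N_j=\lceil4^ja_j\rceil+j$. Since $t_j\leq2^{-j}/\delta_0$, we have
\begin{equation}\label{Nj}
N_j\to\infty,\qquad N_jt_j\to0,\qquad 4^{-j}N_j\to0,\qquad\sum_j4^{-j}N_j=\infty .
\end{equation}
Fix a large $j_0$. For each $j\geq j_0$, divide $I_j=[2^{-j-3},2^{-j-2}]$ into $N_j$ equal parts. List all the endpoints as $\lambda_0>\lambda_1>\cdots$, and put $d_n=\lambda_n-\lambda_{n+1}$. We say that $n$ is in block $j$ if $[\lambda_{n+1},\lambda_n]\subset I_j$. By (\ref{Nj}), $d_n/\lambda_n\to0$ and $\sum\lambda_n^2=\infty$. Moreover, if $j_0$ is large, the sum of $\lambda_n^2$ over any one block is at most $1/8$.

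ii) {\it The points.} We will choose signs $\sigma_j=\pm1$, starting from $\sigma_{j_0}=1$. Once $\sigma_j$ and $\sigma_{j+1}$ are known, put $\kappa(\lambda)=\lambda\chi(\lambda)$ on $I_j$. Here $\chi$ is smooth and monotone on $I_j$, equals $\sigma_j/20$ near the right end and $\sigma_{j+1}/20$ near the left end, and satisfies $|\lambda\chi'(\lambda)|\leq1/5$. This is possible because $(\log2)/5>1/10$. Extend $\kappa$ smoothly to $\lambda>\lambda_0$, so that on $(0,\infty)$
\[
|\kappa(\lambda)|\leq\min\{\lambda/20,1/2\},\qquad|\kappa'(\lambda)|\leq1/4 .
\]
Put $\kappa_n=\kappa(\lambda_n)$, $c_n=\sqrt{1-\kappa_n^2}$ and $\theta_n=\kappa_{n+1}+\kappa_nc_{n+1}/c_n$. Define $p_0=0$ and
\begin{equation}\label{Drift}
p_{n+1}-p_n=\theta_n(\lambda_{n+1}+p_{n+1}\kappa_{n+1})=\frac{\theta_n(\lambda_{n+1}+p_n\kappa_{n+1})}{1-\theta_n\kappa_{n+1}} .
\end{equation}
The signs are chosen along the way. If $n$ is the first index of block $j$, let $\sigma_{j+1}=-1$ if $p_n\geq1/4$, let $\sigma_{j+1}=1$ if $p_n\leq-1/4$, and let $\sigma_{j+1}=\sigma_j$ otherwise.

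As long as $|p_n|\leq1$, (\ref{Drift}) gives $|p_{n+1}-p_n|\leq\lambda_n^2$, so $p_n$ moves by at most $1/8$ in a block. In a block with $\sigma_j=\sigma_{j+1}$, it also gives $\sigma_j(p_{n+1}-p_n)\geq\lambda_n^2/100$. If two consecutive blocks begin with $p_n\geq1/4$, then $p_n$ decreases throughout the second, and the symmetric statement holds at $-1/4$. Hence $|p_n|\leq1/2$ for all $n$. Since $\sum\lambda_n^2=\infty$, the signs cannot be eventually constant. Thus each of $p_n\geq1/4$ and $p_n\leq-1/4$ occurs infinitely often.

Let $e_1,e_2\in\mathbb{R}^k$ be orthonormal, and define
\[
r_n=\lambda_n+p_n\kappa_n,\qquad u_n=\kappa_ne_1-(-1)^nc_ne_2,\qquad x_n=p_ne_1-r_nu_n .
\]
Since $r_n\to0$, the sequence $\{x_n\}$ is bounded and does not converge. Comparing coordinates and using (\ref{Drift}), we find
\[
x_{n+1}=x_n+s_nu_n,\qquad\text{where }s_n=r_n+r_{n+1}c_{n+1}/c_n .
\]
We have $|r_n-\lambda_n|\leq\lambda_n/40$ and $|r_{n+1}-r_n|\leq2d_n+\lambda_n^3=o(\lambda_n)$. Hence $s_n/r_n\to2$.

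iii) {\it The sublevel sets.} Let $S$ be the segment $[-e_1,e_1]$. For $\lambda>0$ put
\[
\Phi(x,\lambda)=\min_{|p|\leq1}\big(\|x-pe_1\|-\lambda-p\kappa(\lambda)\big).
\]
This function is convex in $x$. For $x\notin S$ the minimising $p$ is unique: the expression is strictly convex in $p$ if $x\notin\mathbb{R}e_1$, and is affine with nonzero slope otherwise. So $\Phi$ is $C^1$ for $x\notin S$, and its derivatives are those of the expression at the minimising $p$ (Danskin's theorem). In particular, $\|\nabla_x\Phi\|=1$ and $-5/4\leq\partial_\lambda\Phi\leq-3/4$. Also, $\Phi(x,\lambda)\to\dist(x,S)$ as $\lambda\to0$.

Define $G=0$ on $S$, and define $G$ by $\Phi(x,G(x))=0$ elsewhere. Then $G$ is $C^1$ outside $S$, where both $\|\nabla G\|$ and $G/\dist(\cdot,S)$ lie in $[4/5,4/3]$. The set $\{G\leq\lambda\}=\{\Phi(\cdot,\lambda)\leq0\}$ is convex. It is the union, over $|p|\leq1$, of the closed balls with centre $pe_1$ and radius $\lambda+p\kappa(\lambda)$.

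At $(x_n,\lambda_n)$, the derivative of the above expression in $p$ vanishes at $p_n$. Hence $G(x_n)=\lambda_n$, and $-\nabla G(x_n)$ is a positive multiple of $u_n$. We claim that there is $n_0$ such that for $n\geq n_0$ we have $d_n\leq s_n\leq3\lambda_n$ and
\begin{align}
G(x_n+su_n)&\leq\lambda_n-\min\{s/2,d_n\}\qquad(0\leq s\leq s_n),\label{Inside}\\
G(x_n+s_nu_n/\beta)&>\lambda_n.\label{Outside}
\end{align}
The bounds on $s_n$ follow from $s_n/r_n\to2$. For $s\leq r_n$, the point $x_n+su_n$ is at distance $r_n-s$ from $p_ne_1$, while the ball with this centre at level $\lambda_n-s/2$ has radius at least $r_n-5s/8$. For $r_n\leq s\leq s_n$, the point lies between $p_ne_1$ and $x_{n+1}$, so $G\leq\lambda_{n+1}$ there. This proves (\ref{Inside}).

Suppose that $y=x_n+s_nu_n/\beta$ lies in the ball with centre $pe_1$ at level $\lambda_n$. Then $p=p_n+O(\lambda_n)$, so the radius of this ball is $(1+o(1))r_n$. But $|\langle y,e_2\rangle|=(2/\beta-1+o(1))r_n$, which is larger for large $n$. This proves (\ref{Outside}).

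iv) {\it The cost function.} Let $n\geq n_0$ be in block $j$, so that $s_n\leq2^{-j}$. Let $\delta_n$ be the largest element of $\Gamma$ not exceeding $\max\{\delta_0,s_n/t_j\}$, and put $g_n=s_n/\delta_n$. Then $\delta_n\geq\delta_0$ and $g_n<t_j/\beta$. We also have $\delta_n\leq h(g_n)$. This is clear if $\delta_n=\delta_0$, and otherwise $g_n\geq t_j$, so that $\omega(g_n)\geq2^{-j}\geq s_n$. By (\ref{Nj}),
\[
m_n:=4s_ng_n/d_n\leq32N_jt_j/\beta\to0 .
\]

Define a positive continuous function $\psi'$ on $(0,\infty)$ as follows. At $\lambda_n$ it equals $g_n/\|\nabla G(x_n)\|$. On $[\lambda_{n+1},\lambda_n]$ it equals $m_n$, except on two end intervals of length $\frac14\min\{d_n,\delta_0g_n/2\}$, where it is affine. On $[\lambda_{n_0},\infty)$ it is constant. Then $\psi'(\lambda)\to0$ as $\lambda\to0$. Put $\psi(\lambda)=\int_0^\lambda\psi'$ and $f=\psi\circ G$.

By iii), $f$ is quasiconvex and $C^1$ on all of $\mathbb{R}^k$, and its sublevel sets are compact. Its critical points are exactly the points of $S$, where it attains its minimum. Moreover $\nabla f(x_n)=-g_nu_n$, so $x_{n+1}=x_n-\delta_n\nabla f(x_n)$.

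v) {\it The line search.} Let $\delta_0\leq\delta\leq\delta_n$, $s=\delta g_n$ and $d=\min\{s/2,d_n\}$. Then $\psi'=m_n$ on at least half of $[\lambda_n-d,\lambda_n]$. By (\ref{Inside}) and $s_n\geq d_n$,
\[
f(x_n)-f(x_n+su_n)\geq m_nd/2=g_n\min\{ss_n/d_n,2s_n\}\geq sg_n .
\]
So $\delta$ satisfies Armijo's condition. By (\ref{Outside}), $\delta_n/\beta$ does not. Hence the discrete construction selects $\delta_n$ at $x_n$, and $\{x_n\}_{n\geq n_0}$ is one of its orbits.
\end{proof}

{\bf Remarks.} If $h(t)=t^{-a}$ near $0$, then \cite{truong} allows every $0<a<1$, while convergence on quasiconvex functions holds exactly for $a<1/2$. The case of bounded $h$ in 1) is contained in \cite{kiwiel-murty}. The comparison behind (\ref{Gap}) is the one used by Nesterov to analyse normalised subgradient methods, see \cite[Section 3.2]{nesterov}.

Prescribing the sublevel sets first and the values afterwards is the method of Bolte and Pauwels \cite{bolte-pauwels}, who showed that GD with exact line search need not converge on smooth convex functions. No example as in 2) can be real analytic, by the theorem of Absil, Mahony and Andrews \cite{ama}.

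We turn to convex functions. One motivation given in \cite{truong} is that large learning rates might carry an orbit away from a minimum, in contrast with the Capture Theorem \cite{bertsekas}. The next result says for which $h$ capture holds uniformly in the dimension. The case $\alpha\geq1/2$ is well known, and is included to complete the statement.

\begin{theorem}\label{TheoremConvex}
1) Assume that $\alpha\geq1/2$ or that $\int_0^1th(t)^2dt<\infty$. Let $f:X\to\mathbb{R}$ be convex and $C^1$, with a minimiser $z$. Then every orbit converges weakly to a minimiser. If $\alpha\geq1/2$, then $\|x_n-z\|$ is non-increasing. If $\alpha<1/2$, then for all $n$
\[
\|x_n-z\|^2\leq\|x_0-z\|^2+C\int_0^{C\sqrt{f(x_0)-f(z)}}th(t)^2dt ,
\]
where $C$ depends only on $\alpha$ and $\delta_0$.

2) Assume that $\alpha<1/2$ and $\int_0^1th(t)^2dt=\infty$, and let $\epsilon>0$. Then there are a convex $C^\infty$ function on $\ell^2$, with $1$-Lipschitz gradient and with $0$ as a minimiser, and an orbit of the discrete construction such that $\|x_0\|<\epsilon$ and $\|x_n\|\to\infty$. For all large $k$ the same holds on $\mathbb{R}^k$, with the last property replaced by $\lim\|x_n\|>1/\epsilon$.
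\end{theorem}

\begin{proof}
1) Put $F_n=f(x_n)-f(z)$. By (\ref{Basic}) and convexity,
\[
\alpha s_ng_n\leq F_n\leq g_n\rho_n .
\]
If $\alpha\geq1/2$, it follows that no step is outward. Let $\alpha<1/2$, and put $q=\sqrt{1-2\alpha}$ and $a=\sqrt{F_0/\alpha}$. At an outward step we have $s_ng_n>2F_n$, so $F_{n+1}\leq q^2F_n$. Number the outward steps by $j=0,1,2,\ldots$. At the $j$-th one, $s_ng_n\leq(aq^j)^2$. So either $g_n\leq aq^j$, which gives $s_n\leq\omega(aq^j)$, or $s_n\leq aq^j\leq\omega(aq^j)/\delta_0$. Since $\omega$ is increasing,
\[
\sum_{\text{outward}}s_n^2\leq(1+\delta_0^{-2})\sum_{j\geq0}\omega(aq^j)^2\leq\frac{1+\delta_0^{-2}}{\log(1/q)}\int_0^{a/q}th(t)^2dt .
\]
With (\ref{Fejer}), this gives the stated bound. In both cases $\|x_n-z\|$ has a finite limit, for every minimiser $z$.

Next we check that $F_n\to0$. By (\ref{Basic}), $\sum\delta_ng_n^2<\infty$. If $\sum\delta_n=\infty$, then $\liminf g_n=0$, and we conclude because $F_n$ decreases and $F_n\leq g_n\|x_n-z\|$. If $\sum\delta_n<\infty$, then $\sum s_n<\infty$ by Cauchy--Schwarz, so the orbit converges in norm to a critical point, which is a minimiser.

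Thus every weak cluster point is a minimiser. Opial's lemma \cite{opial} says that a sequence converges weakly if its weak cluster points lie in a nonempty set and its distance to each point of that set converges. This finishes the proof of 1).

2) We first give a criterion for a sequence to be an orbit, and then construct the sequence.

i) {\it A criterion.} Let $\alpha'>\alpha$. Fix $b$ with $\alpha<b<\min\{\alpha',\alpha/\beta\}$, and put $\vartheta=1-\alpha/b$. Let $x_{n+1}=x_n+s_nu_n$, $0\leq n<N\leq\infty$, be a sequence in $X$ with $s_n>0$ and $\|u_n\|=1$, such that
\begin{equation}\label{Geometry}
\langle u_n,x_n\rangle\leq-\alpha's_n,\qquad\langle u_n,x_m\rangle\geq0\quad\text{for }m\neq n .
\end{equation}
Let $g_n>0$, $0\leq n<N$, be numbers such that
\begin{equation}\label{Weights}
\delta_n:=s_n/g_n\in\Gamma,\qquad\delta_n\leq h(g_n),\qquad s_{n+1}g_{n+1}\leq\vartheta s_ng_n ,
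\end{equation}
and $\sum g_ns_n^{-r}<\infty$ for every integer $r\geq0$. We claim that $\{x_n\}$ is an orbit of the discrete construction for a convex $C^\infty$ function which has $0$ as a minimiser.

Mollify $\max\{b+t,0\}$ with a narrow even kernel. This gives a smooth convex $\phi\geq0$ which vanishes on $(-\infty,-\alpha']$, equals $b+t$ near $0$, and has bounded derivatives of each positive order. Put
\[
f(x)=\sum_{n<N}s_ng_n\,\phi\Big(\frac{\langle u_n,x_n-x\rangle}{s_n}\Big).
\]
By (\ref{Geometry}), the $n$-th term and its gradient vanish at $0$ and at every $x_m$ with $m\neq n$. The series of derivatives of each positive order converges uniformly. So $f$ is convex and $C^\infty$, we have $f\geq0=f(0)$, and
\begin{equation}\label{Values}
f(x_n)=bs_ng_n,\qquad\nabla f(x_n)=-g_nu_n,\qquad\|\nabla^2f\|\leq\|\phi''\|_\infty\sum_n1/\delta_n .
\end{equation}
If $N<\infty$, then also $f(x_N)=0$, so the orbit stops at $x_N$.

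By (\ref{Weights}) and (\ref{Values}), $\delta_n$ satisfies Armijo's condition at $x_n$. By convexity, so does every smaller learning rate. No $\delta\geq\delta_n/\beta$ does, because then $\alpha\delta g_n^2>f(x_n)$. This proves the claim.

ii) {\it The sequence.} Choose $0<\eta<1$ so that $\alpha'=(1-\eta)/(2+\eta^2)>\alpha$, and put $q=\beta\vartheta/2$. The assumption on $h$ gives $\sum_j\omega(q^j)^2=\infty$. The terms with $\omega(q^j)<1/j$ have a finite sum. Given a large $J$, let $j_0<j_1<\cdots$ be the integers $j\geq J$ with $\omega(q^j)\geq1/j$, and put $a_n=\omega(q^{j_n})/2$. Then $a_n$ decreases and $\sum a_n^2=\infty$.

Let $e,e_0,e_1,\ldots$ be orthonormal, and define
\[
x_n=v_ne+a_ne_n,\qquad v_0=a_0,\qquad v_{n+1}=v_n+\eta a_n^2/v_n .
\]
Since $v_{n+1}^2\geq v_n^2+2\eta a_n^2$, we have $\|x_n\|\to\infty$. The vector
\[
x_{n+1}-x_n=(\eta a_n^2/v_n)e+a_{n+1}e_{n+1}-a_ne_n
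\]
has a nonnegative inner product with $x_m$ for $m\neq n$, and its inner product with $x_n$ is $-(1-\eta)a_n^2$. As $v_n\geq a_n$, we have $a_n^2\leq s_n^2\leq(2+\eta^2)a_n^2$. So (\ref{Geometry}) holds.

Choose $g_n\in[q^{j_n},q^{j_n}/\beta)$ with $s_n/g_n\in\Gamma$. Then $s_n\leq2a_n\leq\omega(g_n)$ and $s_{n+1}g_{n+1}\leq2s_n\cdot qg_n/\beta=\vartheta s_ng_n$. So (\ref{Weights}) holds. Finally,
\[
\sum_ng_ns_n^{-r}\leq\beta^{-1}\sum_{j\geq J}q^j(2j)^r<\infty .
\]
Thus i) applies. For large $J$ we have $\|x_0\|<\epsilon$, and the case $r=1$ together with (\ref{Values}) gives $\|\nabla^2f\|\leq1$. To obtain an example in $\mathbb{R}^k$, stop the sequence at $N=k-2$.
\end{proof}

{\bf Remarks.} If $h(t)=t^{-1}(\log(1/t))^{-a}$ near $0$, then \cite{truong} allows every $a>0$, while the integral in Theorem \ref{TheoremConvex} is finite exactly for $a>1/2$. Every power $t^{-a}$ with $0<a<1$ passes this test. For instance, the learning rates which give linear convergence on $x^4$ are of order $|f'|^{-2/3}$ (see \cite{ddj} for such long steps in higher dimension). This growth is safe for convex functions, but not for quasiconvex ones.

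In Theorem \ref{TheoremConvex} the orbit uses a new dimension at each step. It remains to see how far it can go when the dimension is fixed. Let $R_k$ be the supremum of
\[
\|x_n-z\|/\|x_0-z\|
\]
over all convex $C^1$ functions on $\mathbb{R}^k$, all orbits, all $n$ and all minimisers $z\neq x_0$. We have seen that $R_k=1$ when $\alpha\geq1/2$.

\begin{theorem}\label{TheoremDimension}
Let $\alpha<1/2$, and let $\beta,\delta_0,h$ be arbitrary. There are $c,C>0$, depending only on $\alpha$, with the following properties.

1) $R_k\geq\exp(e^{ck})$ for all large $k$. This ratio is reached at the limit of an orbit of the discrete construction, for a $C^\infty$ function $f$. If $\lim_{t\to0}h(t)=\infty$, then $\nabla f$ can be taken $1$-Lipschitz.

2) $R_k\leq\exp(e^{Ck})$ for all $k$. This remains true for arbitrary learning rates satisfying Armijo's condition.
\end{theorem}

\begin{proof}
1) Fix a unit vector $e$ and a small $\eta\in(0,1/3)$, and let $N+1=\lfloor\exp(\eta^2(k-1)/4)\rfloor$. There are unit vectors $w_0,\ldots,w_N$ orthogonal to $e$ with $|\langle w_n,w_m\rangle|\leq\eta$ for $m\neq n$. Indeed, for independent normalised random sign vectors, a given pair fails with probability at most $2\exp(-\eta^2(k-1)/2)$, by Hoeffding's inequality.

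Put $\rho=1+3\eta$ and $x_n=\rho^n(e+w_n)$. Then $x_{n+1}-x_n=\rho^n(3\eta e+\rho w_{n+1}-w_n)$, so
\begin{gather*}
\langle x_{n+1}-x_n,x_m\rangle\geq\rho^{n+m}(3\eta-\rho\eta-\eta)\geq0\qquad(m\neq n),\\
\langle x_{n+1}-x_n,x_n\rangle=-\rho^{2n}(1+O(\eta)),\qquad s_n^2=\rho^{2n}(2+O(\eta)).
\end{gather*}
If $\eta$ is small in terms of $\alpha$, then (\ref{Geometry}) holds with some $\alpha'>\alpha$.

Choose $\delta_n\in\Gamma$ increasing so fast that $s_{n+1}^2/\delta_{n+1}\leq\vartheta s_n^2/\delta_n$. Multiplying these finitely many numbers by a common power of $\beta$, we can make them all at most $\inf h$. Then (\ref{Weights}) holds with $g_n=s_n/\delta_n$. By the criterion in the previous proof, we obtain an orbit which stops at $x_N$, and $\|x_N\|/\|x_0\|=\rho^N$. This gives the bound.

If $h(t)\to\infty$, choose the common factor instead so that $\|\phi''\|_\infty\sum1/\delta_n\leq1$. Then multiply all the $x_n$ by a constant so small that $\delta_n\leq h(s_n/\delta_n)$ for all $n<N$.

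2) By convexity and Armijo's condition,
\begin{equation}\label{Cut}
\langle u_n,y-x_n\rangle\geq\alpha s_n
\end{equation}
whenever $f(y)\leq f(x_{n+1})$. Call a finite sequence $x_0,\ldots,x_N$, with $x_{n+1}=x_n+s_nu_n$, $s_n>0$ and $\|u_n\|=1$, a {\it chain} if (\ref{Cut}) holds for $y=x_m$ whenever $m>n$. Its length is $\ell=\sum s_n$. Consecutive terms of a chain form a chain. Let $B$ be the closed unit ball, and put $A=9(34/\alpha)^k$.

We will show that each time the distance to $z$ is multiplied by $4$, a certain convex body loses a definite fraction of its volume. Step i) gives the volume inequality, step ii) bounds its error term, and step iii) concludes.

i) {\it A volume inequality.} Consider a chain and compact convex sets $K_0\supset\cdots\supset K_N$ of diameter at most $D$, with $x_n\in K_n$. Assume that $\xi_n(y)=\langle u_n,y-x_n\rangle$ is at least $0$ on $K_n$ and at least $\alpha s_n$ on $K_{n+1}$. Let $z\in K_N$ and $0<\epsilon\leq D$. Let $y_n$ be the centroid of $P_n=K_n+\epsilon B$, and put $z_n=(7z+y_n)/8\in P_n$. We claim that
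\begin{equation}\label{Volume}
\|x_N-z_N\|^2-\|x_0-z_0\|^2+\sum_{n<N}s_n^2\leq AD^2\log\frac{\vol P_0}{\vol P_N}+\frac{6\epsilon\ell}{\alpha}.
\end{equation}

Put $\nu_n=\log(\vol P_n/\vol P_{n+1})\geq0$ and $\mu=\frac12(\alpha/34)^k$. We first bound
\[
E_n:=\|x_{n+1}-z_n\|^2-\|x_n-z_n\|^2+s_n^2=2s_n(s_n-\xi_n(z_n)).
\]
Note that $\xi_n\geq-\epsilon$ on $P_n$. If $s_n<2\epsilon/\alpha$, then $E_n\leq6\epsilon s_n/\alpha$. If $\xi_n(y_n)\geq8s_n$, then $\xi_n(z_n)\geq s_n$ and $E_n\leq0$.

In the remaining case, $\xi_n+s_n$ is nonnegative on $P_n$ and has mean less than $9s_n$. By Markov's inequality, $P_n\cap\{\xi_n<17s_n\}$ has at least half the volume of $P_n$. Its image under the homothety with centre $x_n$ and ratio $\alpha/34$ lies in $P_n\cap\{\xi_n<\alpha s_n/2\}$. This set misses $P_{n+1}$, on which $\xi_n\geq\alpha s_n-\epsilon\geq\alpha s_n/2$. Hence $\nu_n\geq\mu$, and $E_n\leq4s_n^2\leq4D^2\nu_n/\mu$.

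Since $P_n$ has diameter at most $3D$,
\[
\|y_{n+1}-y_n\|\leq3D(1-\vol P_{n+1}/\vol P_n)\leq3D\nu_n .
\]
Therefore $\|x_{n+1}-z_{n+1}\|^2-\|x_{n+1}-z_n\|^2\leq6D\|z_{n+1}-z_n\|\leq3D^2\nu_n$. Adding these bounds over $n$ gives (\ref{Volume}), because $4/\mu+3\leq A$.

In particular, for a chain of diameter at most $D$, take $K_n=\conv\{x_n,\ldots,x_N\}$ and $\epsilon=D/(1+\ell/D)$. The ratio of volumes is at most $(2+\ell/D)^k$, and $\|x_0-z_0\|\leq2D$. With $A_1=2kA$, we obtain
\begin{equation}\label{Squares}
\sum s_n^2\leq A_1D^2\log(2+\ell/D).
\end{equation}

ii) {\it A bound on $\ell$.} We claim that the length of any chain is at most $\Lambda$ times its diameter, where
\begin{equation}\label{Lambda}
\log\Lambda\leq3k\log(45A_1).
\end{equation}
For an orthogonal decomposition $\mathbb{R}^k=V\oplus W$, let $\ell_V$ be the length of the projection of the chain to $V$, and let $D_W$ be the diameter of its projection to $W$. We append $[a,b]$ when these quantities refer to $x_a,\ldots,x_b$. We prove, by induction on $d=\dim W$, that for all chains and decompositions
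\[
\ell\leq\Lambda_d(\ell_V+D_W).
\]
We can take $\Lambda_0=1$, and we will put $\Lambda=\Lambda_k$. Let $d\geq1$ and $T=9A_1\Lambda_{d-1}$.

Call $[a,b]$ {\it steep} if $\ell_V[n,b]\leq D_W[n,b]$ for all $a\leq n\leq b$. Let $[a,b]$ be steep with $a<b$, and put $\Delta=D_W[a,b]$. Then $\Delta>0$, and this part of the chain has diameter at most $2\Delta$. Let $a'<b$ be the largest index with $D_W[a',b]>\Delta/2$. Choose $y,y'$ among $x_{a'},\ldots,x_b$ so that $y-y'=v+w$, with $v\in V$, $w\in W$ and $\|w\|>\Delta/2$. Note that $\|v\|\leq\Delta$. Put $\bar y=(y+y')/2$.

For $a\leq n\leq a'$, both $\xi_n(y)$ and $\xi_n(y')$ are nonnegative. Hence
\[
s_n|\langle u_n,y-y'\rangle|\leq2s_n\xi_n(\bar y)=\|x_n-\bar y\|^2-\|x_{n+1}-\bar y\|^2+s_n^2 .
\]
Put $t=\ell[a,a'+1]/\Delta$. Summing, and using (\ref{Squares}) with $D=2\Delta$, we get
\[
\sum_{n=a}^{a'}s_n|\langle u_n,w\rangle|\leq4\Delta^2+4A_1\Delta^2\log(2+t)+\|v\|\,\ell_V[a,b].
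\]
So the projection of $x_a,\ldots,x_{a'+1}$ to $\mathbb{R}w$ has length at most $(10+8A_1\log(2+t))\Delta$. The induction hypothesis, applied with $V\oplus\mathbb{R}w$ in place of $V$, gives
\[
t\leq\Lambda_{d-1}(12+8A_1\log(2+t))\leq T\log(2+t).
\]
Since $t/\log(2+t)$ is increasing and $2+2T\log T\leq T^2$, it follows that $t\leq2T\log T$. The interval $[a'+1,b]$ is again steep, and $D_W[a'+1,b]\leq\Delta/2$. Repeating the argument, we find that every steep interval satisfies
\[
\ell[a,b]\leq MD_W[a,b],\qquad M=4T\log T .
\]

Now take any chain. Start with $b=N$, and let $a\leq b$ be the smallest index for which $[a,b]$ is steep. If $a=0$, then $\ell[0,b]\leq MD_W$ and we stop. Otherwise $D_W[a-1,b]<\ell_V[a-1,b]$, and therefore
\[
\ell[a-1,b]\leq s_{a-1}+MD_W[a,b]\leq(M+2)\ell_V[a-1,b].
\]
In this case replace $b$ by $a-1$ and continue. Adding the inequalities shows that we can take $\Lambda_d=5T\log T\geq M+2$.

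Put $H=\log(45A_1)$, so that $H\geq k$. Then
\[
\log\Lambda_d\leq\log\Lambda_{d-1}+H+\log(\log\Lambda_{d-1}+H).
\]
Since $\log(3kH)\leq2H$, induction gives $\log\Lambda_d\leq3dH$ for $d\leq k$. This proves (\ref{Lambda}).

iii) {\it Counting scales.} Translate so that the minimiser $z$ is $0$. Consider the first $N$ steps of an orbit, all of them nonzero, and put $K_n=\conv\{0,x_n,\ldots,x_N\}$. By (\ref{Cut}), $\xi_n\geq0$ on $K_n$ and $\xi_n\geq\alpha s_n$ on $K_{n+1}$.

Let $n_0=0$, and let $n_j$ be the first index in $(n_{j-1},N]$ with $\|x_{n_j}\|\geq4\|x_{n_{j-1}}\|$. Suppose that this defines exactly $n_1,\ldots,n_J$, and put $r_j=\|x_{n_j}\|$. Taking $y=0$ in (\ref{Cut}) gives $s_n\leq\|x_n\|/\alpha$. Hence $r_j\leq(8/\alpha)r_{j-1}$, and
\begin{equation}\label{Radius}
\max_{n\leq N}\|x_n\|\leq4(8/\alpha)^J\|x_0\| .
\end{equation}

For $1\leq j\leq J$, apply (\ref{Volume}) to the points $x_n/r_j$ and the sets $(K_n/r_j)\cap B$, where $n_{j-1}\leq n\leq n_j$. Take $z=0$, $D=2$ and $\epsilon=\alpha/(192\Lambda)$. The first point has norm at most $1/4$, the last has norm $1$, and every $z_n$ has norm at most $1/4$. So the left side of (\ref{Volume}) is at least $9/16-1/4=5/16$. By ii), this chain has length at most $2\Lambda$, so the last term of (\ref{Volume}) is at most $1/16$. Thus the logarithm of the volume of
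\[
\big((K_n/r_j)\cap B\big)+\epsilon B
\]
decreases by at least $1/(16A)$ as $n$ goes from $n_{j-1}$ to $n_j$.

Replacing $r_j$ by $r_{j+1}$ can only shrink this body, because $K_n$ is convex and contains $0$. All these bodies contain $\epsilon B$ and lie in $2B$. Hence
\[
J\leq16Ak\log(384\Lambda/\alpha).
\]
By (\ref{Lambda}), $\log\Lambda=O(k^2)$ for fixed $\alpha$, so $J=O(k^3(34/\alpha)^k)$. Together with (\ref{Radius}), this proves 2).
\end{proof}

{\bf Remarks.} Part 1) applies to constant $h$, and so to the usual Backtracking GD. With the customary small values of $\alpha$, the minimiser which it finds can be doubly exponentially farther from $x_0$ than the nearest one. This agrees with Theorem \ref{TheoremConvex}, whose bound involves $f(x_0)-f(z)$. Steps ii) and iii) also show that orbits of a convex function on $\mathbb{R}^k$ with a minimiser converge. So the function in Theorem \ref{TheoremQuasiconvex}, 2) cannot be convex, and the divergence in Theorem \ref{TheoremConvex}, 2) needs infinite dimension.

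For $\alpha\geq1/2$, chains are self-contracted sequences, and a bound on their length is known from \cite{manselli-pucci,dddl}. B\"ohm and Daniilidis \cite{bohm-daniilidis} applied it to backtracking with $\alpha=1/2$. The induction on a subspace in step ii) is in the spirit of Stepanov and Teplitskaya \cite{stepanov-teplitskaya}. The use of centroids and volumes in step i) comes from the centre of gravity method (see \cite[Section 3.2]{nesterov}) and its application to nested convex bodies in \cite{abcgl}.

We end with two cases which the above results leave open. First, the counterexamples start from particular points, so they do not decide what happens for almost every $x_0$. Second, the test in Theorem \ref{TheoremQuasiconvex} is exact for the class $C^1$ used in \cite{truong}, but smoother functions allow a larger $h$. If $\nabla f$ is locally Lipschitz and $z$ is a critical point, then (\ref{Gap}) improves to $f(x_n)-f(z)\leq Ls_n^2$. Cluster points of orbits are critical by \cite{truong}, so the same count proves Theorem \ref{TheoremQuasiconvex}, 1) for such $f$ under the condition $\sum8^{-j}/t_j<\infty$, that is, $\int_0^1th(t)^3dt<\infty$. We do not claim that this last condition is necessary.

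\end{document}
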